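# On Primal Recovery in Unit Commitment with Perturbed Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daniilidis and Lemaréchal found little theoretical support for the primal-proximal heuristic, despite its good behaviour on unit commitment. We give such support in a smoothed model with $N$ units, $T$ periods and a fixed number of coupling constraints per period. Each unit is a dynamic program with boundedly many transitions per period, and can pass from any state to any other in bounded time. Prices are bounded, and every transition cost carries an independent smooth noise of size $\sigma$.

We prove that, with high probability and for all prices at once, only $O(\log NT)$ units are undecided in any one period. The constant is polynomial in $1/\sigma$ and the logarithm is necessary; without noise the number can be $T$. The same bound then holds for the mismatch of the heuristic in every period, for any proximal parameter above an explicit threshold. We also give a polynomial rounding algorithm which, in this model, loses only $O(\log(2+1/\sigma))$ units per period, whatever $N$ and $T$.

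**Key words.** Lagrangian relaxation, proximal algorithm, unit commitment, Shapley–Folkman theorem, smoothed analysis

## 1. Introduction, Motivation

Lagrangian relaxation of a unit-commitment problem produces prices and a relaxed schedule, from which a true schedule must still be recovered. Good results were reported in [11] for a heuristic that penalizes the squared distance to the relaxed schedule, along the lines of the convexification procedure of [6]. Daniilidis and Lemaréchal [9] asked whether theory accounts for this success. For general discrete problems their answer was negative: a small penalty leaves the iterates at the relaxed solution, a large one may send them to an arbitrary feasible point, and they may stall at a "parasitic" fractional point.

The classical explanation of why duality works for separable problems is the Shapley–Folkman theorem [4, 7]. With $m$ coupling constraints, some relaxed solution has at most about $m$ fractional units. The recovery procedures of [10, 20, 21] rest on this fact, and the approximate versions of [16] weaken the dependence on $m$ without removing it. In unit commitment, however, $m$ is proportional to the horizon and is often comparable to the number of units. A loss of $m$ units in every period then guarantees nothing.

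We show that the situation is much better once the time structure is used and the costs are slightly random, in the spirit of smoothed analysis [19].

### 1.1. The General Idea: Long Ties Are Rare

There are $N$ units and $T\geqslant2$ periods. Each unit is described by a layered directed graph, in which parallel arcs are allowed. Its nodes (the states) are attached to the times $0,\dots,T$, and the arcs of period $t$ go from time $t-1$ to time $t$. There is a single node at time $0$ and a single node at time $T$, and every node lies on a path joining them. A pair (unit, period) is called a *cell*; each cell has at most $q$ arcs, where $q\geqslant 2$.

A *schedule* chooses one path from time $0$ to time $T$ for each unit. We denote by $Z\subset\{0,1\}^n$ the set of arc-incidence vectors of schedules, so that a point of $\operatorname{co}Z$ consists of a flow of value $1$ for each unit. Arc $e$ has a cost $b_e$ and a production $a_e\in[0,1]^p$. Write $A^tx=\sum a_ex_e$, the sum running over all arcs of period $t$. The problem is

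$$\min b^\top x,\qquad x\in Z,\qquad A^tx\geqslant c^t\in\mathbb R^p\quad(t=1,\dots,T).\tag{1.1}$$

It has $m=pT$ coupling constraints, abbreviated as $Ax\geqslant c$. Its Lagrangian relaxation is the linear program obtained by replacing $Z$ with $\operatorname{co}Z$. As in [9], $v_c$ is its value and $x_c$ one of its solutions.

Given prices $\lambda=(\lambda^t)$, the *reduced cost* of an arc of period $t$ is $b_e-(\lambda^t)^\top a_e$. Prices will be taken in a box

$$B:=[-\Lambda,\Lambda]^{pT},$$

as is automatic when unserved demand is allowed at the penalty price $\Lambda$. We use two assumptions.

**(H1)** There is an integer $L\geqslant1$ such that, in each unit, every node at a time $t\leqslant T-L$ is joined by a path to every node at time $t+L$.

**(H2)** The costs $b_e$ are independent random variables, the other data being fixed. The density $f_e$ of $b_e$ has Fisher information at most $\sigma^{-2}$; that is, $\sqrt{f_e}$ is absolutely continuous and $4\int((\sqrt{f_e})')^2\leqslant\sigma^{-2}$. In each cell, the expectation of $\max b_e-\min b_e$ is at most $G$.

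Thermal units with minimum up and down times satisfy (H1), with $L$ of the order of these times. Assumption (H2) covers arbitrary nominal costs plus Gaussian noise of variance $\sigma^2$. It also covers the bounded noise of density

$$\frac1{\pi\sigma}\cos^2\frac{u}{2\sigma},\qquad |u|\leqslant\pi\sigma.\tag{1.2}$$

Our estimates depend on $G$, $\Lambda$ and $\sigma$ through

$$S:=2L(G+p\Lambda+\sigma),\qquad \rho:=S/\sigma .$$

Call a unit *undecided* in period $t$, at prices $\lambda$, if it has two paths of minimal reduced cost that use different arcs in that period. Only undecided units can be fractional in a relaxed solution.

The idea is that a unit cannot remain undecided for long. By (H1), changing from one path to another costs about $S$. Over $w$ periods, the noise should separate the costs of two disjoint paths by about $\sigma\sqrt w$. For $w\gg\rho^2$, the two should therefore not both be optimal. Ties are then short, and a dimension count shows that few short ties can overlap. The difficulty is that both the paths and the prices depend on the noise.

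### 1.2. Content of the Paper

Let $\Gamma$ be the largest value of $\max b_e-\min b_e$ in a cell, for the costs actually drawn. For $y,y'\in\operatorname{co}Z$, we say that $y'$ has *loss $\Delta$ from $y$* if

$$\|A^t(y'-y)\|_\infty\leqslant\Delta\ \text{ for all }t,\qquad b^\top(y'-y)\leqslant\Delta\,T\,\Gamma.\tag{1.3}$$

Thus $\Delta$ counts units per period. Losses add up, and (1.3) holds whenever $y$ and $y'$ differ in at most $\Delta$ cells of each period. A cell is *fractional* if its flow uses more than one arc. The *width* of $y$ is the largest number of fractional cells in one period.

In §1.3 and §1.4 we show that the loss of the heuristic is at most the width of the relaxed solution. The main results follow. They assume (H1) and (H2), and hold with probability at least $1-1/(NT)$.

a) For all $\lambda\in B$ simultaneously, every period has $O(\log NT)$ undecided units, with a constant polynomial in $p$, $q$, $\rho$ (Theorem 2.3). The logarithm is necessary (§2.3).

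b) For every demand whose relaxation has a multiplier in $B$, the same bound holds for the loss of every schedule produced by the heuristic. This requires that its prices stay in $B$ and that its parameter exceed an explicit threshold (Corollary 2.4).

c) For the same demands, a polynomial algorithm rounds the relaxed solution with loss $O(pL\log(pq\rho))$, which involves neither $N$ nor $T$. Tightening the demand by this amount yields a feasible schedule, provided that the tightened relaxation has a multiplier in $B$ (Theorem 3.6).

In the units of (1.3), the Shapley–Folkman guarantees of [10, 21] are of order $pT$. They hold without (H1) or (H2).

The comparison of $S$ with $\sigma\sqrt w$ is the Imry–Ma argument of statistical physics [15, 1]. Loss of memory in random dynamic programs is studied in [18], for stationary data. We need explicit rates, for arbitrary nominal data, uniformly over $pT$ prices. A random objective is also used in [20], where it selects a relaxed solution with at most $m$ fractional units. Other borrowed tools are credited where they appear.

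Throughout, logarithms are in base 2 and $C$ denotes absolute constants.

### 1.3. A General Property of the Proximal Oracle

For a center $y\in\operatorname{co}Z$, the heuristic solves problems of the form

$$\min_{x\in Z}\ b^\top x-\lambda^\top Ax+r\|x-y\|^2.\tag{1.4}$$

Since $\|x\|^2=NT$ on $Z$, this amounts to minimizing the reduced cost minus $2ry^\top x$. It is one shortest-path problem per unit.

**Proposition 1.1.** *Assume (H1). Let $y\in\operatorname{co}Z$, $\lambda\in B$ and*

$$r>\bar r:=(L+\tfrac12)(\Gamma+p\Lambda).$$

*Then every solution of (1.4) uses all the arcs $e$ such that $y_e=1$.*

*Proof.* Let $e=(u,v)$ be such an arc, in period $t$. Suppose that the optimal path $x$ of its unit avoids $e$.

Let $t_1$ be the last time in $[t-1-L,\,t-1]$ at which $x$ visits a node carrying flow of $y$. If there is no such time, set $t_1=t-1-L$; this is then positive, because the initial node carries flow. In both cases there is a path to $u$ from the node of $x$ at time $t_1$. In the first case this holds because all the flow passes through $u$, and in the second by (H1). Define $t_2\in[t,t+L]$ symmetrically.

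Between $t_1$ and $t_2$, no arc of $x$ carries flow of $y$. Rerouting this part of $x$ through $e$ therefore increases $y^\top x$ by at least $1$. It increases the reduced cost by at most $(2L+1)(\Gamma+p\Lambda)<2r$. This contradicts the optimality of $x$. □

### 1.4. The Heuristic

We leave the dual method unspecified.

**Algorithm 1.2 (Primal-proximal heuristic).** *Choose $r>0$.*

STEP 0. *Set $y_1=x_c$ and $k=1$.*

STEP 1. *Solve (1.4) with $y=y_k$, for finitely many prices in $B$. Record the schedules obtained.*

STEP 2. *Stop, or take for $y_{k+1}$ a convex combination of these schedules, increase $k$ and go to Step 1.* □

This includes Algorithm 3.13 of [9], written in arc variables, as long as its prices stay in $B$.

**Corollary 1.3.** *Assume (H1) and $r>\bar r$. If $x_c$ has width at most $\kappa$, every schedule recorded by Algorithm 1.2 has loss $\kappa$ from $x_c$.*

*Proof.* By Proposition 1.1 and induction, all the centers and all the schedules agree with $x_c$ outside its fractional cells. □

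So the proximal term makes the schedules insensitive to errors in the prices. What remains is to bound the width, and (H1) alone cannot do this.

**Example 1.4.** Consider *on/off units*, whose state is their status in the preceding period. There are two arcs in period 1 and four in each later period, and $L=1$.

Let $N=T$ be a power of 2, and let $H$ be a symmetric Hadamard matrix whose first row consists of ones. Take $p=1$. In period $t$, unit $i$ produces $a_{it}=(1+H_{it})/2$ when on, and $0$ when off. The cost of an arc is its production, plus $1$ if it changes the status. The demand is $c^t=\frac12\sum_ia_{it}$.

The relaxed value is $\sum_tc^t$, with multiplier $\lambda\equiv1$. A relaxed solution meets the demand exactly and never switches. Since $(a_{it})$ is invertible, it is unique: each unit is half "always on" and half "always off". Its width is $T$.

For this center, these prices and any $r$, the solutions of (1.4) are the schedules with constant statuses $(1+s_i)/2$, where $s\in\{\pm1\}^T$. They satisfy

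$$A^tx-c^t=\tfrac14\big((Hs)_t+(Hs)_1\big).$$

Because $\|Hs\|^2=T^2$, each of them deviates from the demand by at least $\sqrt T/6$ in some period. The schedule "all off" deviates by $T/2$. □

## 2. Perturbed Costs: the Relaxed Solutions

We assume (H1) and (H2) in this section.

### 2.1. Some Technical Results

Here we fix one unit and one price vector $\lambda\in B$, and "cost" means reduced cost. The expected range of the costs in a cell is at most $G+p\Lambda$.

By the Cauchy–Schwarz inequality, (H2) gives $\int|f_e'|\leqslant1/\sigma$ and $\|\sqrt{f_e}(\cdot+\eta)-\sqrt{f_e}\|_2\leqslant|\eta|/(2\sigma)$. Hence

$$\sup f_e\leqslant\frac1{2\sigma},\qquad\int\sqrt{f_e(u)f_e(u+\eta)}\,du\geqslant1-\frac{\eta^2}{8\sigma^2}.\tag{2.1}$$

Set $\ell:=\lceil256\,q\rho^2\rceil$, and note that $\ell\geqslant2L$. Take $\ell$ consecutive periods, renumbered $1,\dots,\ell$. Give each node at time $0$ a real value $U_0$ and a colour, black or white. Propagate the values by dynamic programming:

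$$U_t(v)=\min_{e=(u,v)}\big\{U_{t-1}(u)+\operatorname{cost}(e)\big\}.$$

Node $v$ inherits the colour of the tail of the minimizing arc, ties being broken by a fixed order on the arcs. A colour that has disappeared cannot come back.

**Lemma 2.1.** *For any fixed initial values and colours, the probability that both colours are present at time $\ell$ is at most $3/4$.*

*Proof.* Let $E$ be the set of cost vectors $b$, on these $\ell$ periods, for which both colours survive. Set $\eta:=4S/(\ell-L)\leqslant8S/\ell$. Define $b'$ by subtracting $\eta$ from $b_e$ on every arc whose tail is black for $b$. We show that $b'$ has almost the same law as $b$, and that they seldom both lie in $E$.

(i) The colours at time $t-1$ depend only on the periods before $t$. So $b$ can be recovered from $b'$ period by period, and $b'$ has the density

$$z\mapsto\prod_ef_e\big(z_e+\eta h_e(z)\big),$$

where $h_e(z)\in\{0,1\}$ depends only on the periods preceding that of $e$. Let $\alpha$ be the integral of the geometric mean of the densities of $b$ and $b'$. Integrate the periods one at a time, starting with the last. By (2.1),

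$$\alpha\geqslant\Big(1-\frac{\eta^2}{8\sigma^2}\Big)^{q\ell}\geqslant1-\frac{q\ell\eta^2}{8\sigma^2}.$$

The total variation distance is at most $\sqrt{2(1-\alpha)}$. Therefore

$$|\mathbb P(b\in E)-\mathbb P(b'\in E)|\leqslant\frac{\eta\sqrt{q\ell}}{2\sigma}\leqslant4\rho\sqrt{q/\ell}\leqslant\frac14.\tag{2.2}$$

(ii) Let $U'$ denote the values computed with $b'$. We claim that, for every node $v$ at time $t$:

- if $v$ is black for $b$, then it is black for $b'$, and $U'_t(v)\leqslant U_t(v)-\eta t$;
- if $v$ is white for $b'$, then $U'_t(v)\geqslant U_t(v)$.

This is clear for $t=0$. Assume it at time $t-1$, and let $v$ be white for $b'$. The tail $u$ of its minimizing arc $e$ is white for $b'$, hence also for $b$. So the cost of $e$ is unchanged, and

$$U'_t(v)=U'_{t-1}(u)+\operatorname{cost}(e)\geqslant U_{t-1}(u)+\operatorname{cost}(e)\geqslant U_t(v).$$

Now let $v$ be black for $b$. Its minimizing arc for $b$ has a black tail, which gives $U'_t(v)\leqslant U_t(v)-\eta t<U_t(v)$. By the previous inequality, $v$ cannot be white for $b'$. The claim is proved.

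(iii) Suppose that $b$ and $b'$ both lie in $E$. Take a node $u$ at time $\ell-L$ which is black for $b$, and a node $v$ at time $\ell$ which is white for $b'$. By (H1) there is a path $P$ from $u$ to $v$. Since $b'\leqslant b$, step (ii) gives

$$U_\ell(v)\leqslant U'_\ell(v)\leqslant U_{\ell-L}(u)-4S+\operatorname{cost}(P).$$

Let $R^+$ and $R^-$ be the sums, over the last $2L$ periods, of the largest and of the smallest arc cost. Then $U_\ell(v)\geqslant\min U_{\ell-2L}+R^-$. By (H1) again,

$$U_{\ell-L}(u)+\operatorname{cost}(P)\leqslant\min U_{\ell-2L}+R^+.$$

Hence $R^+-R^-\geqslant4S$. As $\mathbb E(R^+-R^-)\leqslant S$, this has probability at most $1/4$.

We conclude that $\mathbb P(b\in E)+\mathbb P(b'\in E)\leqslant5/4$. Together with (2.2), this proves the lemma. □

The shift in this proof depends on the noise, but only on its past. For shifts adapted to the noise in another setting, see [8].

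Now consider a *block* of consecutive periods. Two paths crossing the block form a *split* if:

- they have no common node, the first and last times included;
- their total cost is minimal among all pairs of paths joining the same two first nodes to the same two last nodes, in either pairing.

If two optimal paths of the unit have no common node in a block, their restrictions form a split. Indeed, a cheaper pair could be completed, using the beginnings and ends of these paths, into two full paths of total cost less than twice the optimum.

**Lemma 2.2.** *There is an integer $w\leqslant Cq\rho^2\log(q\rho)$, depending only on $q$, $\rho$ and $L$, such that any given block of $w$ periods contains a split with probability at most $1/4$.*

*Proof.* Take $w=L+k\ell$, with $k$ chosen below, and count time from the start of the block. Fix nodes $u\ne u'$ at time $0$ and $v\neq v'$ at time $w$. Let $V(\cdot,\cdot)$ be the minimal cost of a path between two nodes. By (H1), the function

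$$D:=V(u,\cdot)-V(u',\cdot)$$

is finite from time $L$ on. Let $I_t$ be the smallest interval containing its values at time $t$, and let $\omega_t$ be the length of $I_t$. The dynamic programming recursion gives $I_{t+1}\subset I_t$. Moreover, $|D|$ at time $L$ is at most the sum of the cost ranges of the first $L$ periods, so $\mathbb E\,\omega_L\leqslant S$.

(i) Condition on the costs up to some time $t\geqslant L$, and let $\theta$ be the midpoint of $I_t$. Apply Lemma 2.1 to the next $\ell$ periods, with the initial values

$$U=\min\{V(u,\cdot),\ \theta+V(u',\cdot)\}.$$

A node is coloured black if the first term attains the minimum, and white otherwise. This formula for $U$ is preserved by the recursion.

At a later black node, $U$ is the cost of a path from $u$. Hence $U=V(u,\cdot)$ there, that is, $D\leqslant\theta$. Likewise, $D\geqslant\theta$ at a white node. So $\omega_{t+\ell}\leqslant\omega_t/2$ if one colour disappears, which happens with probability at least $1/4$. It follows that

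$$\mathbb E\,\omega_w\leqslant S\,(7/8)^k.\tag{2.3}$$

(ii) Let $\mathcal F$ be the set of sums of incidence vectors of two paths joining $\{u,u'\}$ to $\{v,v'\}$, in either pairing. Its elements have entries in $\{0,1,2\}$. The best costs of the two pairings differ by $|D(v)-D(v')|\leqslant\omega_w$.

Suppose that there is a split with these end nodes. It gives an optimal element of $\mathcal F$. Since its two paths are disjoint, its arcs determine its pairing. The other pairing therefore gives a *different* element of $\mathcal F$, whose cost is within $\omega_w$ of the optimum.

(iii) We bound the probability of such a near tie by the isolation argument of [5]. Let $\eta>0$. Fix an arc $e$ and the costs of all the other arcs. The best cost of an element of $\mathcal F$ with entry $j$ on $e$ has the form $\mu_j+jb_e$. Two of these three numbers can be within $\eta$ of each other only if $b_e$ lies in a set of measure at most $5\eta$. By (2.1), this has probability at most $3\eta/\sigma$.

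Two distinct elements of $\mathcal F$ differ on one of at most $qw$ arcs. So the probability that two of them are within $\eta$ of the optimum is at most $3qw\eta/\sigma$.

Now apply Markov's inequality to (2.3), and sum over at most $q^4$ choices of end nodes. The probability of a split is at most

$$q^4\Big(\frac{S\,(7/8)^k}\eta+\frac{3qw\eta}\sigma\Big).$$

With $\eta=\sigma/(24q^5w)$, this equals $24q^9w\rho\,(7/8)^k+1/8$. It is at most $1/4$ for $k=\lceil C\log(q\rho)\rceil$. □

### 2.2. The Number of Undecided Units

The prices are now allowed to depend on the noise.

**Theorem 2.3.** *Assume (H1) and (H2). Let $w$ be given by Lemma 2.2 and let $0<\varepsilon\leqslant1/2$. With probability at least $1-\varepsilon$, for every $\lambda\in B$ and every period, the number of undecided units is at most*

$$\kappa:=C\,p\,w\,\Big(\log\frac{NT}\varepsilon+w\log(pq)\Big).\tag{2.4}$$

*Proof.* Cut the horizon into blocks at the times that are multiples of $w$. Set $K:=\lceil\log(NT/\varepsilon)\rceil$. A *window* is a run of $K$ consecutive complete blocks; it involves $d:=pKw$ prices. A unit is *torn* on a window if each of its $K$ blocks contains a split. For fixed prices, this has probability at most $4^{-K}$, by Lemma 2.2 and independence.

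(i) *Few units are torn, whatever the prices.* The argument is of sample-compression type [12].

Fix a window. Consider the $2d$ inequalities defining the box $[-\Lambda,\Lambda]^d$. Add all the inequalities in $\lambda$ that compare the costs of two pairs of paths of one unit across one block. This list has at most

$$M:=2d+NKq^{4w}$$

members. Their coefficients are deterministic, and each right-hand side depends on the costs of at most one unit. Set $\nu:=1+\lceil pw\log M\rceil$.

Suppose that $d+\nu$ units are torn at some prices in the box. Choose a split for each of these units in each block. The prices in the box for which all the chosen pairs remain splits form a nonempty polytope, defined by inequalities of the list. Take a vertex of this polytope. It solves a nonsingular system of $d$ equations from the list, which involves at most $d$ units. At least $\nu$ *other* units are torn at this vertex.

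There are at most $M^d$ nonsingular systems. Fix one, and condition on the costs of the units that it involves. Its solution is then fixed. If this solution lies in the box, the other units are torn there independently, each with probability at most $4^{-K}$. The probability that $\nu$ of them are torn is at most $(N4^{-K})^\nu\leqslant2^{-K\nu}$.

There are at most $T$ windows, and

$$T\,M^d\,2^{-K\nu}\leqslant T\,2^{-K}\leqslant\varepsilon .$$

So, with probability at least $1-\varepsilon$, fewer than $d+\nu$ units are torn on any window, at any $\lambda\in B$.

(ii) *Ties in distinct units are linearly independent.* Let $z_1,\dots,z_k$ belong to distinct units, each $z_j$ being the difference of two distinct subpaths with the same end nodes. If the vectors $Az_j$ are linearly dependent, fix a nontrivial relation $\sum\alpha_jAz_j=0$. The vector $\sum\alpha_jz_j$ is nonzero, so $b^\top\sum\alpha_jz_j\ne0$ almost surely. Then no $\lambda$ satisfies $b^\top z_j=\lambda^\top Az_j$ for all $j$.

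There are finitely many such families. Hence, almost surely, whenever the $z_j$ all have zero reduced cost at some common prices, the $Az_j$ are linearly independent.

(iii) Assume the conclusions of (i) and (ii), and fix $\lambda\in B$ and a period $t$. Consider the last window ending no later than time $t-1$, and the first window starting no earlier than time $t$, when they exist. Fewer than $2(d+\nu)$ units are torn on one of these.

Take any other undecided unit, with two optimal paths differing in period $t$. These paths share a node in each of the two windows. If a window does not exist, we use instead their common node at time $0$ or $T$. Between the two common nodes we obtain distinct subpaths of equal reduced cost. They lie in the periods $\tau$ such that $|\tau-t|<(K+1)w$.

The corresponding vectors $Az_j$ thus belong to a space of dimension at most $2p(K+1)w$. By (ii), there are at most that many such units.

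The total is at most $2(d+\nu)+2p(K+1)w$. Since $\log M\leqslant C(K+w\log(pq))$, this gives (2.4). □

Recall from [9] the function $\delta$ that measures how far a point of $\operatorname{co}Z$ is from being a schedule. Here $\delta(x)=\sum_ex_e(1-x_e)$.

**Corollary 2.4.** *On the event of Theorem 2.3, consider any demand $c$ whose relaxation has an optimal multiplier in $B$. Every relaxed solution $x_c$ has width at most $\kappa$, and $\delta(x_c)\leqslant\kappa T$. If $r>\bar r$, every schedule recorded by Algorithm 1.2 satisfies*

$$\|A^t(x-x_c)\|_\infty\leqslant\kappa\ \text{ for all }t,\qquad b^\top x\leqslant v_c+\kappa T\Gamma .$$

*Proof.* The point $x_c$ minimizes the Lagrangian over $\operatorname{co}Z$, so it is a convex combination of optimal paths. A unit is therefore undecided in each of its fractional cells. Each such cell contributes less than $1$ to $\delta$. The last statement is Corollary 1.3. □

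### 2.3. An Example

We show that the order $\sigma^{-2}\log(NT)$ can be reached. Take the on/off units of Example 1.4, now with nominal cost $1$ on the switching arcs and $0$ on the others. Add the noise (1.2), with $\sigma\leqslant1/200$. Then (H1) and (H2) hold with $q=4$, $L=1$ and $G=2$. We take $p=\Lambda=1$.

Set $n_0:=\lfloor1/(1600\pi^2\sigma^2)\rfloor\geqslant1$ and $T:=kn_0$, where $k\geqslant\log(1/\sigma)$ is an integer. There are $T$ types of units, with $T4^k$ units of each type, so $N=T^24^k$. When on, a unit of type $h$ produces $1$ in the periods $t\leqslant h$ and $0$ afterwards. Note that $T\geqslant\sigma^{-2}\log(NT)/C$.

**Proposition 2.5.** *In this instance, with probability at least $1-Te^{-T}$, there is $\lambda\in B$ at which $T$ units are undecided in every period.*

*Proof.* For a given unit, let $\xi_t$ be the cost of the non-switching "on" arc of period $t$, minus that of the non-switching "off" arc. The $\xi_t$ are independent and symmetric, with variance at most $2\pi^2\sigma^2$. Call the unit *quiet* if all the partial sums of the $\xi_t$ lie in $[-\frac1{10},\frac1{10}]$.

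Consider a run of $n_0$ periods. By Kolmogorov's inequality, the partial sums within the run stay in $[-\frac1{20},\frac1{20}]$ with probability at least $1/2$. By symmetry, with probability at least $1/4$ this happens and the total of the run has the sign opposite to the sum accumulated before it. If all $k$ runs behave in this way, the unit is quiet. So a unit is quiet with probability at least $4^{-k}$, and every type has a quiet unit with probability at least $1-Te^{-T}$.

Choose a quiet unit of each type $h$, and let $s_h$ be its total $\sum_t\xi_t$. Define $\lambda$ by $\lambda^1+\dots+\lambda^h=s_h$ for all $h$. Then $|\lambda^t|\leqslant1/5$.

For a chosen unit, "always on" and "always off" have the same reduced cost. The partial sums of their difference lie in $[-\frac15,\frac15]$. A path with $j\geqslant1$ switches is on during at most $j$ intervals, each of which saves at most $2/5$ with respect to "always off". Each switch adds at least $1-2\pi\sigma>2/5$. Both constant paths are therefore optimal. □

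For large $k$, (2.4) is thus sharp on these instances up to a factor of order $\log(1/\sigma)$. To remove the factor $\log(NT)$ from the loss, we must process the relaxed solution further.

## 3. Rounding with a Loss Independent of the Size

Only (H1) is assumed until §3.3. The plan is to reduce the width until dynamic programming over all the fractional units becomes polynomial. A topological argument guarantees that this search finds a schedule with small loss.

### 3.1. Some Technical Results

We use the Hobby–Rice theorem [14]: given $m$ integrable functions on an interval, there is a function with values $\pm1$ and at most $m$ sign changes that is orthogonal to all of them. The next lemma locates the sign changes. It is a vector form of the "one vertex per colour" phenomenon of Alishahi and Meunier [2].

**Lemma 3.1.** *Let $v_1,\dots,v_M\in\mathbb R^p$, each carrying a label in $\{1,\dots,T\}$. There are signs $s_0,\dots,s_M$ and numbers $\theta_j\in[-1,1]$ with the following properties, where $j$ is called a cut if $s_{j-1}\ne s_j$.*

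*(i) If $j$ is not a cut, then $\theta_j=s_j$.*

*(ii) Each label is carried by at most $p$ cuts.*

*(iii) For each label, the sum of the $\theta_jv_j$ with that label is zero.*

*Proof.* By appending zero vectors, we may assume that each label occurs at least $p$ times. The set of data $(v_j)$ for which the conclusion holds is closed, so it suffices to treat generic data. We may thus assume the following: for any $p-1$ vectors with a given label, no signed sum of all the other vectors with that label lies in their span.

For each label, consider the $\mathbb R^p$-valued function on $[0,M]$ that equals $v_j$ on $(j-1,j)$ if $j$ has this label, and $0$ elsewhere. Let $s$ be given by the Hobby–Rice theorem for the $pT$ components of these functions. Set $\theta_j=\int_{j-1}^js$, so that (iii) holds.

By genericity, each label has at least $p$ intervals $(j-1,j)$ inside which $s$ changes sign. There are at most $pT$ changes in all. So each label has exactly $p$ such intervals, each contains one change, and there is no other change. Take for $s_j$ the value of $s$ near $j$. □

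A *segment* of $y\in\operatorname{co}Z$ consists of a unit and two times $t_1<t_2$, at each of which the flow of this unit passes through a single node. It contains the cells of periods $t_1+1,\dots,t_2$. A *cover* of $y$ is a family of segments, without common cells, that contains all the fractional cells. Its width is the largest number of its segments meeting one period.

A point of width $\kappa$ has a cover of width $\kappa$. To see this, cut each unit at all the times where its flow passes through a single node, and keep the segments that contain a fractional cell. All the cells of such a segment are fractional.

The next proof uses the dyadic scheme of [17]. Necklace splitting has been used to patch Lagrangian solutions in [13], for matchings with a fixed number of budgets.

**Lemma 3.2.** *Given $y$ and a cover, let $Y$ be the set of schedules that agree with $y$ outside the cover and pass through the end nodes of its segments. Some $x\in Y$ has loss $2pL$ from $y$.*

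*Proof.* We first show that, for any $x_1,x_1',\dots,x_k,x_k'\in Y$, there are $z_1,\dots,z_k\in Y$ such that $\zeta:=\sum_j\big(z_j-\tfrac12(x_j+x_j')\big)$ satisfies

$$\|A^t\zeta\|_\infty\leqslant pL\ \text{ for all }t,\qquad b^\top\zeta\leqslant pLT\Gamma.\tag{3.1}$$

For each $j$ and each segment, list the cells of the segment in time order, and concatenate all these lists. Label each entry by its period. Attach to it the production of the arc of $x_j$ minus that of the arc of $x'_j$. Apply Lemma 3.1.

In each entry, consider the *ideal mixture*, which gives weight $(1+\theta)/2$ to the arc of $x_j$ and $(1-\theta)/2$ to that of $x'_j$. In each period, the ideal mixtures have the same total production as $\frac12\sum_j(x_j+x_j')$. After reversing all the signs and all the $\theta$'s if necessary, their total cost is not larger.

We now build $z_j$ on a segment. Start with the path of $x_j$ or of $x_j'$, according as the sign preceding the first entry is $+$ or $-$. Treat the cuts in time order. At a cut in period $t$, keep the path built so far up to time $t-1$. Join it by (H1) to the path designated by the new sign, at time $t-1+L$, and follow that path afterwards. If time $t-1+L$ lies beyond the segment, leave the path as it is.

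The result agrees with the ideal mixture, except possibly in the $L$ periods beginning at a cut. There are at most $pL$ exceptional entries in each period, which proves (3.1).

Finally, $y$ lies in $\operatorname{co}Y$, so it is a limit of averages of $2^h$ points of $Y$. By (3.1), an average of $2k$ points can be replaced by an average of $k$ points, with loss $pL/k$. Doing so for $k=2^{h-1},\dots,2,1$ leaves a single point of $Y$, with total loss less than $2pL$. Since $Y$ is finite, we can pass to the limit. □

This proof gives no efficient way of finding $x$. The next step is constructive. It adapts the interval-halving method of [3], with the cuts spread evenly over time.

**Lemma 3.3.** *Given $y$ with a cover of width $\kappa$, polynomially many arithmetic operations produce a point $y'\in\operatorname{co}Z$ with loss $8pL$ from $y$, and a cover of $y'$ of width at most $\kappa/2+p$.*

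*Proof.* (i) A segment $(t_1,t_2)$ can be *pinned* at an intermediate time $\tau$, as follows. Choose a node $v$ that carries flow at time $\tau$. If $\tau-t_1\leqslant L$, send the whole flow along one path from the first node of the segment to $v$. Otherwise, use (H1) to send to $v$ the flow present at each node at time $\tau-L$. Proceed symmetrically after $\tau$.

This cuts the segment into two segments. It changes only cells of the original segment, in periods $\tau-L+1,\dots,\tau+L$.

(ii) For $\tau=1,\dots,T-1$, consider the current segments such that $t_1<\tau<t_2$. There are at most $\kappa$ of them. Pin the $4p$ that started first, or all of them if there are fewer; ties are broken by the index of the unit. Each period is affected by at most $2L\cdot4p$ pins, so the loss is $8pL$.

A new segment has at most $\kappa-1$ others ahead of it in this order, and no later segment overtakes it. Each time it is not pinned, $4p$ of those ahead of it are. Hence all the resulting segments have length at most $h:=\lceil\kappa/(4p)\rceil$.

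(iii) Discard the segments whose flow is a single path. In each remaining segment $j$, choose two distinct paths in the support of the flow, and let $z_j$ be their difference.

Suppose that there is a nontrivial relation $\sum\alpha_jAz_j=0$. Move the current point along $\pm\sum\alpha_jz_j$, with the sign that does not increase the cost, until the flow vanishes on one more arc. The production is unchanged. Repeat step (iii); after at most $NTq$ moves, the $Az_j$ are linearly independent.

The segments meeting a given period lie within $2h-1$ periods. Their number is therefore at most $p(2h-1)\leqslant\kappa/2+p$. □

### 3.2. The Rounding Algorithm

Set

$$\kappa_*:=\max\Big\{3p,\ \frac{\log(NT)}{\log q}\Big\}.$$

**Algorithm 3.4 (Rounding).** *A point $y\in\operatorname{co}Z$ is given.*

STEP 0. *Form a cover of $y$ having the same width as $y$.*

STEP 1. *While the width of the cover exceeds $\kappa_*$, update $y$ and the cover by Lemma 3.3.*

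STEP 2. *If $\kappa_*=3p$, return any schedule of the set $Y$ of Lemma 3.2.*

STEP 3. *Otherwise, return a cheapest $x\in Y$ such that $\|A^t(x-y)\|_\infty\leqslant2pL$ for all $t$.* □

**Theorem 3.5.** *Assume (H1), and let $y$ have width at most $\kappa$, where $\kappa\geqslant1$. Algorithm 3.4 uses a number of arithmetic operations polynomial in $N,T,p,q$. It returns a schedule whose loss from $y$ is*

$$pL\,(3+8J),\qquad\text{where }J:=\max\big\{0,\lceil\log(3\kappa/\kappa_*)\rceil\big\}.$$

*Proof.* After $j$ applications of Lemma 3.3, the width is at most $2p+2^{-j}\kappa$. Since $\kappa_*-2p\geqslant\kappa_*/3$, Step 1 makes at most $J$ applications. Each has loss $8pL$. The initial width is at most $N$, so their number is also $O(\log 2N)$.

Step 2 changes at most $3p$ cells in each period. In Step 3, Lemma 3.2 shows that the constraints can be met, and that a cheapest solution has loss $2pL$.

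It remains to carry out Step 3. We use dynamic programming. The state at a given time lists the nodes occupied in the segments of the cover. A transition in period $t$ chooses one arc in each segment meeting that period, so there are at most $q^{\kappa_*}=NT$ transitions. Each of them determines $A^tx$. Delete those that violate the constraint of their period or miss an end node of a segment. What remains is a shortest-path problem with at most $NT^2$ arcs. □

With $\kappa=N$, this gives the loss $O(pL\log 2N)$ for arbitrary costs.

### 3.3. Case of Perturbed Costs

The width in Corollary 2.4 and the threshold $\kappa_*$ both grow like $\log(NT)$. Their ratio is therefore bounded independently of $N$ and $T$.

**Theorem 3.6.** *Assume (H1) and (H2). There is a number*

$$\Delta\leqslant C\,pL\log(pq\rho),$$

*independent of $N$ and $T$, such that the following holds with probability at least $1-1/(NT)$, for all demands $c$ simultaneously.*

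*(i) Suppose that the relaxation of (1.1) has an optimal multiplier in $B$. Then Algorithm 3.4, applied to any relaxed solution $x_c$, returns $x\in Z$ with*

$$\|A^t(x-x_c)\|_\infty\leqslant\Delta\ \text{ for all }t,\qquad b^\top x\leqslant v_c+\Delta T\Gamma .$$

*(ii) Let $c'$ be obtained by adding $\Delta$ to each component of $c$. Suppose that the relaxation with demand $c'$ is feasible and has an optimal multiplier in $B$. Then Algorithm 3.4, applied to one of its solutions, returns a feasible point of (1.1) with*

$$b^\top x\leqslant v_c+\Delta T(\Gamma+p\Lambda).$$

*Proof.* Take $\varepsilon=1/(NT)$ in Theorem 2.3. Then

$$\kappa/\kappa_*\leqslant C\big(pw\log q+w^2\log(pq)\big),$$

which is bounded by a polynomial in $p$, $q$, $\rho$. Corollary 2.4 and Theorem 3.5 give (i).

For (ii), apply (i) to $c'$. The schedule obtained satisfies $Ax\geqslant c$ and $b^\top x\leqslant v_{c'}+\Delta T\Gamma$. Let $\lambda\in B$ be an optimal multiplier for $c'$; it is nonnegative. Weak duality for the demand $c$, at this $\lambda$, gives

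$$v_c\geqslant v_{c'}-\lambda^\top(c'-c)\geqslant v_{c'}-\Delta\,pT\Lambda .$$

The result follows. □

**Remark 3.7.** With the bounded noise (1.2), $\Gamma$ exceeds its nominal value by at most $2\pi\sigma$. The excess cost per period is then bounded independently of $N$ and $T$, like the mismatch. With Gaussian noise the mismatch bound is the same, but $\Gamma$ contains a term of order $\sigma\sqrt{\log(NTq)}$. □

**General Conclusion.** On unit commitment, the quality of the primal-proximal heuristic is controlled by the number of units that are fractional in the same period. This number can be as large as the horizon. When the units satisfy (H1), the costs are perturbed and the prices are bounded, it is logarithmic for all demands at once. Any proximal parameter above $\bar r$ then gives a logarithmic loss, and a further polynomial rounding makes the loss independent of the numbers of units and periods.

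These results have limits. Every transition needs its own independent noise. Reservoirs with an energy budget over the whole horizon do not satisfy (H1) with a useful $L$. Our constants are too large to serve as numerical estimates. Finally, we do not know whether a loss independent of $N$ and $T$ can be reached in polynomial time without any noise.
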